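# Gradient Norm Aware Minimization Attains First-Order Flatness up to a Tight Fifth-Root Factor on Diagonal Networks with Small Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient norm Aware Minimization (GAM) was designed to minimize first-order flatness, which at a minimum and for a small radius is proportional to the top Hessian eigenvalue. We determine how close the algorithm gets. We consider the square loss with fresh Gaussian label noise, $n$ examples and batch size $b$. We take a limit in which the step size, the radius and the noise vanish, while the noise still dominates the training residual. We prove that GAM, started at a regular zero-loss point, follows an explicit flow along the minimizers.

Suppose also that the noise is small relative to the radius. For Hessians of large effective rank, the flow then weights eigenvalues approximately as the gradient of the Schatten-5 norm does. On diagonal linear networks, the worst-case ratio between its time-averaged first-order flatness and the optimum is $\Theta(n/b^{4/5})$, hence $\Theta(n^{1/5})$ at full batch. For sharpness-aware minimization (SAM) the ratio is $\Theta(n/b^{1/2})$. Among the flows defined by any memoryless ascent direction of degree $m$ in the Hessian, the best ratio is $\Theta(n/b^{1-1/(2m+3)})$. In this class, GAM has the optimal exponent for its degree.

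## 1. Introduction

Many training methods try to improve generalization by steering an overparameterized network toward flat minima. SAM [2] penalizes the largest loss in a ball around the parameters. Zhang, Xu, Yu, Zou and Cui [1] proposed to penalize the largest gradient norm in that ball, which they named first-order flatness. They showed that at a quadratic minimum it equals the top Hessian eigenvalue times the squared radius. Their algorithm, GAM, replaces the inner maximization by one step along $Hg$, where $g$ and $H$ are the batch gradient and Hessian.

In their experiments, GAM reaches smaller top eigenvalues than SGD and SAM. Their convergence theorem, however, concerns stationarity under a decaying radius and does not say which minimum is selected. This leaves three questions. How flat is the minimum that GAM selects? Is it provably flatter than that of SAM? Could a different ascent direction do better?

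We answer these questions in the label-noise model of late training. The mechanism is a count of powers. Near a minimum, the noisy gradient has variance proportional to $\lambda_i$ along the $i$-th eigenvector of $H$. Multiplication by $H$ makes this $\lambda_i^3$, and differentiating the gradient norm at the perturbed point adds one more factor. Each eigenvalue is therefore pushed down with weight about $\lambda_i^4$, as in the gradient of $\sum_i\lambda_i^5$. With such weights, $b$ small eigenvalues can outweigh one that is nearly $b^{1/5}$ times larger.

Our results concern the square loss with Gaussian label noise, in the limit (2) below.

- We derive the limiting flow of GAM, SAM and SAM+GAM at every batch size, for any $C^3$ network started at a zero-loss point with full-rank Jacobian.
- For diagonal linear networks and noise small relative to the radius, we prove that the time-averaged first-order flatness of the GAM flow is asymptotically at most $2n/b^{4/5}$ times the optimum. For SAM the factor is $2n/b^{1/2}$.
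- We construct networks with $n+1$ parameters that attain both factors up to a constant $8$. Adding SAM to GAM does not improve the exponent.
- In the same small-noise regime, we prove matching bounds for the best flow defined by a memoryless polynomial ascent direction of degree $m$, even when the polynomial is chosen adaptively.

## 2. Related Works

**Implicit bias of sharpness-aware optimizers.** The closest work is by Wen, Ma and Li [3]. They prove that noiseless full-batch SAM follows the gradient flow of the top eigenvalue, under an eigengap assumption, and that SAM with batch size one follows that of the trace. Bartlett, Long and Bousquet [4] analyze the full-batch mechanism on quadratics. These results rest on the gradient aligning with the top eigenvector, which [3] notes need not happen for mini-batches.

SDE models [5, 6, 7] cover mini-batch SAM over $O(1/\eta)$ steps of size $\eta$, and [6] relates poor alignment to weak control of the top eigenvalue. Schliserman, Vansover-Hager and Koren [8] give a convex example on which SAM reaches a sharp minimum. We know of no earlier limiting flow for GAM, and no earlier tight approximation ratio for the flatness reached by either method.

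**Label noise and Krylov methods.** SGD with label noise reduces the Hessian trace [9, 10, 11]. We follow [3, 11] in tracking a projection of the iterates onto the minimizers. The entropy potential in our upper bound is the standard mirror-descent potential for diagonal networks; see [12].

Polynomial filters from a random start are classical in eigenvalue estimation [13], and a logarithmic number of matrix-vector products is known to be necessary for finding a top eigenvector [14]. Our last theorem uses the same obstruction. It needs a further argument because the matrix moves with the optimizer, and the quantity to control is the sign of an average over fresh batches.

## 3. Preliminaries

**Notations.** Let $f:\mathbb R^d\to\mathbb R^n$ be the $C^3$ map from parameters to training outputs, and let $y$ be the labels. Put
$$r=f-y,\qquad \hat L=\tfrac12\|r\|^2,\qquad K=JJ^\top,$$
where $J$ is the Jacobian of $f$. Let $\Gamma=\{\theta:r(\theta)=0,\ \operatorname{rank}J(\theta)=n\}$. A subscript $B\subseteq\{1,\dots,n\}$ selects rows, and $K_B=J_BJ_B^\top$. The batch $B$ is always a uniform subset of size $b$. We write $[x]=x/\|x\|$, with $[0]=0$.

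### 3.1. First-Order Flatness

The first-order flatness of [1] is
$$R^{(1)}_\rho(\theta)=\rho\max_{\|x\|\le\rho}\|\nabla\hat L(\theta+x)\|.$$
At a zero-loss point the Hessian is $J^\top J$, so $R^{(1)}_\rho/\rho^2$ tends to $\lambda_{\max}(K)$ as $\rho\to0$. We study this limit and its mini-batch version,
$$\Lambda(\theta)=\lambda_{\max}(K(\theta)),\qquad \Lambda_b(\theta)=\mathbb E_B\,\lambda_{\max}(K_B(\theta)).$$
Their infima over all zero-loss points are $\Lambda^*$ and $\Lambda_b^*$.

### 3.2. Ascent Rules and Label Noise

Each step draws a fresh batch $B$ and fresh noise $\xi\sim N(0,I_b)$, and uses the loss $\ell=\frac12\|r_B+\sigma\xi\|^2$. Let $g=\nabla\ell(\theta)$ and $H=\nabla^2\ell(\theta)$.

**Definition 3.1 (ascent rule).** A rule of degree $m\ge1$ is a measurable map $\mu\mapsto P_\mu$ into real polynomials of degree at most $m$. It returns the direction $v=[P_\mu(H)g]$, where $\mu$ lists finitely many moments $\mu_j=[g]^\top H^j[g]$. The rule is *regular* if its coefficients are locally Lipschitz in $\mu$ and $P_\mu>0$ on $(0,\infty)$. The *power rule* is $P(\lambda)=\lambda^m$.

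For $\alpha\ge0$ and $\beta\in\{0,1\}$, not both zero, the update is $\theta^+=\theta-\eta h$ with
$$h=\nabla\ell(\theta+\beta\rho[g])+\alpha\rho\,\nabla^2\ell(\theta+\rho v)\,[\nabla\ell(\theta+\rho v)].\tag{1}$$

- GAM is the case $\alpha>0$, $\beta=0$, $P(\lambda)=\lambda$. This is Algorithm 1 of [1] with its numerical stabilizer set to zero.
- SAM is the case $\alpha=0$, $\beta=1$.
- SAM+GAM is the case $\alpha>0$, $\beta=1$, $P(\lambda)=\lambda$.

We define the *exponent* $p=2m+3$ if $\alpha>0$, and $p=2$ if $\alpha=0$. Thus $p=5$ for GAM and SAM+GAM.

With the network, $b$, $\alpha$ and $\beta$ fixed, we take the limit
$$\eta,\rho\to0,\qquad \sigma/\rho\to s\in[0,\infty),\qquad \rho^2+\rho\sqrt\eta=o(\sigma).\tag{2}$$
The last condition makes the noise dominate the residual, and it is automatic if $s>0$. *Small noise* means $s=0$.

## 4. The Flatness That GAM Attains

Section 4.1 identifies the limiting dynamics. Section 4.2 gives the approximation ratios of GAM and SAM, and Section 4.3 treats all ascent rules. The proofs are in the appendices.

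### 4.1. The Limiting Flow

Let $A$ be a positive definite $b\times b$ matrix and let $\xi\sim N(0,I_b)$. Write $M_k=\xi^\top A^k\xi$, and let $P=P_\mu$ with $\mu_j=M_{j+1}/M_1$. For a rule that is not regular, we assume $P(A)\xi\ne0$ almost surely and consider only $s=0$. Set
$$c=\frac{P(A)\xi}{\|A^{1/2}P(A)\xi\|},\qquad \tilde c=\frac{\xi}{\|A^{1/2}\xi\|},\qquad a=s\xi+Ac,\qquad \tilde a=s\xi+A\tilde c,$$
and
$$W(A)=\frac\alpha2\,\mathbb E\,\frac{a\,(a+Ac)^\top}{\|A^{1/2}a\|}+\frac\beta2\,\mathbb E\,\tilde a\tilde c^\top.\tag{3}$$

In an eigenbasis of $A$, changing the sign of $\xi_i$ changes only the signs of the $i$-th coordinates of these four vectors. Hence $W(A)$ is diagonal in that basis. We write $w_i$ for its entry at the eigenvalue $\lambda_i$.

The *flow* on $\Gamma$ is defined by
$$\langle\dot\theta,\tau\rangle=-\mathbb E_B\operatorname{tr}\big(W(K_B)\,\partial_\tau K_B\big)\quad\text{for every tangent vector }\tau.\tag{4}$$

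**Theorem 4.1.** *Suppose the rule is regular. Let $\theta(t)$, $0\le t\le T$, solve (4) in $\Gamma$, and start the iteration (1) at $\theta_0=\theta(0)$. In the limit (2),*
$$\max_{k\le T/(\eta\rho^2)}\|\theta_k-\theta(k\eta\rho^2)\|\to0$$
*in probability. For each $t\in[0,T]$ we also have $R^{(1)}_\rho(\theta_{\lfloor t/(\eta\rho^2)\rfloor})/\rho^2\to\Lambda(\theta(t))$ in probability.*

Descending a simple top eigenvalue would require $W$ to put all its weight on that eigenvalue. The actual weights are as follows.

**Proposition 4.2.** *Take the power rule with $\alpha=1$, $\beta=0$ and $s=0$. If the effective rank $\nu=\operatorname{tr}A^p/\lambda_{\max}(A)^p$ exceeds $2$, then for every $i$,*
$$\frac{\nu}{\nu+2}\le \frac{w_i\sqrt{\operatorname{tr}A^{p-2}\operatorname{tr}A^{p}}}{\lambda_i^{p-1}}\le\frac{\nu}{\nu-2}.$$

**Remark.** We have $\partial_\tau\operatorname{tr}A^5=5\operatorname{tr}(A^4\partial_\tau A)$. So each batch moves GAM along a positive multiple of $-\nabla\operatorname{tr}K_B^5$, projected on $\Gamma$, up to a relative error $O(1/\nu)$ in each spectral weight.

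### 4.2. Tight Ratios and Comparison with SAM

A *diagonal linear network* is $f(\theta)=X(\theta\odot\theta)$, where $X\in\mathbb R^{n\times d}$ has rank $n$. Taking $X=[X_0,-X_0]$ gives the usual version with signed coefficients. A zero-loss point is *interior* if none of its coordinates is zero. Interior points lie in $\Gamma$.

**Theorem 4.3 (upper bound).** *Take a diagonal linear network, the power rule and $s=0$. From every interior point the flow exists for all time, and*
$$\limsup_{T\to\infty}\frac1T\int_0^T\Lambda_b(\theta(t))\,dt\le C_0\,b^{1/p}\Lambda_b^*,\qquad \limsup_{T\to\infty}\frac1T\int_0^T\Lambda(\theta(t))\,dt\le C_0\,\frac{n}{b^{1-1/p}}\Lambda^*.$$
*Here $C_0=2$ if $\alpha=0$ or $\beta=0$, and $C_0=2+1/\alpha$ otherwise.*

Both inequalities are attained, up to constants, on one network. Give each example a private feature, and add one feature shared by all:
$$X=\Big[D,\ \frac\kappa b\mathbf 1\Big]\in\mathbb R^{n\times(n+1)},\qquad y=\mathbf 1,\tag{5}$$
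where $D$ is positive diagonal and $\kappa>0$.

**Theorem 4.4 (lower bound).** *Let $1\le b\le n$. Consider GAM, SAM+GAM or SAM, with any $s\ge0$ and, for the first two, any $\alpha>0$. Take (5) with $D=I$ and $\kappa=b^{1/p}/2$. From every interior point, the flow reaches in finite time, and never leaves, a region where*
$$\Lambda_b\ge\frac14\,b^{1/p}\Lambda_b^*,\qquad \Lambda\ge\frac14\,\frac{n}{b^{1-1/p}}\Lambda^*.$$

Theorem 4.1 transfers this bound to $R^{(1)}_\rho/\rho^2$ at the actual iterates. For small noise, the worst-case ratios of the long-run average of $\Lambda$ to $\Lambda^*$ on diagonal networks are therefore:

| Method | Batch size $b$ | Full batch |
|---|---|---|
| SAM | $\Theta(n/b^{1/2})$ | $\Theta(n^{1/2})$ |
| GAM | $\Theta(n/b^{4/5})$ | $\Theta(n^{1/5})$ |
| SAM+GAM, fixed $\alpha$ | $\Theta(n/b^{4/5})$ | $\Theta(n^{1/5})$ |

**Remark.** GAM loses a factor $n/b$ by batching and a factor $b^{1/5}$ by taking one ascent step. It is still provably better than SAM. On the network built for SAM, with $b=n$ and $s=0$, the long-run flatness of SAM is at least $n^{3/10}/8$ times that of GAM.

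**Remark.** Whenever the factor $n/(4b^{1-1/p})$ exceeds one, the flattest minimum in Theorem 4.4 uses only the private features. GAM moves away from it even when started arbitrarily close. This need not hurt test error. On a new input with label $1$ that has only the shared feature, the flattest minimum has loss $1/2$, while the flow eventually has loss at most $1/8$.

### 4.3. Optimality of the Ascent Direction

The example with $D=I$ has only two distinct eigenvalues, so an adaptive polynomial could filter out the smaller one. Spreading the entries of $D$ defeats every rule of a given degree at once.

**Theorem 4.5.** *Let $m\ge1$, $1\le b\le n$, $\alpha>0$, $\beta=0$ and $s=0$. Take (5) with*
$$D_{ii}=1+\frac{i\bmod(m+1)}{m},\qquad \kappa=\frac{b^{1/p}}{66},\qquad p=2m+3.$$
*For every rule of degree $m$, every maximal absolutely continuous solution of (4) from an interior point reaches in finite time, and never leaves, a region where*
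$$\Lambda_b\ge\frac{b^{1/p}}{264}\Lambda_b^*,\qquad \Lambda\ge\frac1{264}\,\frac{n}{b^{1-1/p}}\Lambda^*.$$

**Remark.** Theorems 4.3 and 4.5 match up to an absolute constant, uniformly in $m$, $b$ and $n$. For these flows, no combination of $g$ and $Hg$ improves on the exponent of GAM, and degree of order $\log b$ is necessary and sufficient for a constant-factor approximation of $\Lambda_b^*$. For regular rules, Theorem 4.1 transfers the lower bound to the iterates. For sign-changing polynomials, such as those of the Lanczos method, it is a statement about the flow only.

## 5. Discussions

Under small label noise on diagonal networks, GAM controls first-order flatness polynomially better than SAM in the worst case. It can still miss the optimum by a polynomial factor. Neither a change of $\alpha$, nor the addition of SAM, nor another ascent rule of degree one removes this factor from the flow.

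The analysis has three main limits. It is asymptotic and specific to the square loss with Gaussian label noise. The upper bound requires $s=0$ and a diagonal network. Finally, we do not cover noiseless training, rules that carry a direction from one step to the next, or the accelerated variant in [1]. The noiseless result of [3] suggests that memory across steps can avoid our lower bound.

## References

[1] X. Zhang, R. Xu, H. Yu, H. Zou, P. Cui. Gradient norm aware minimization seeks first-order flatness and improves generalization. CVPR, 2023. arXiv:2303.03108.

[2] P. Foret, A. Kleiner, H. Mobahi, B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. ICLR, 2021.

[3] K. Wen, T. Ma, Z. Li. How does sharpness-aware minimization minimize sharpness? arXiv:2211.05729.

[4] P. Bartlett, P. Long, O. Bousquet. The dynamics of sharpness-aware minimization: bouncing across ravines and drifting towards wide minima. JMLR, 2023.

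[5] E. M. Compagnoni et al. An SDE for modeling SAM: theory and insights. ICML, 2023.

[6] H. Luo et al. Explicit eigenvalue regularization improves sharpness-aware minimization. arXiv:2501.12666.

[7] H. Luo, M. Harandi, D. Phung, T. Le. Unveiling m-sharpness through the structure of stochastic gradient noise. NeurIPS, 2025.

[8] M. Schliserman, S. Vansover-Hager, T. Koren. Flat minima and generalization: insights from stochastic convex optimization. arXiv:2511.03548.

[9] G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT, 2020.

[10] A. Damian, T. Ma, J. Lee. Label noise SGD provably prefers flat global minimizers. NeurIPS, 2021.

[11] Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.

[12] B. Woodworth et al. Kernel and rich regimes in overparametrized models. COLT, 2020.

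[13] J. Kuczyński, H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. SIAM J. Matrix Anal. Appl., 1992.

[14] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.

[15] R. Foote. Regularity of the distance function. Proc. Amer. Math. Soc., 1984.

## A. Omitted Details in Section 4

### A.1. Expansion of One Step

We work under the assumptions of Theorem 4.1. Near a $C^3$ submanifold, the nearest-point projection $\Phi$ is well defined and $C^2$ [15]. At a point of the manifold, its Jacobian is the orthogonal projection $\Pi$ onto the tangent space.

Fix a compact neighborhood $\mathcal U'$ of the curve $\theta([0,T])$, inside an open set where this holds for $\Gamma$ and where $J$ has full rank. Put $\delta(\theta)=\theta-\Phi(\theta)$ and $V=\|\delta\|^2$, so that $\nabla V=2\delta$ on $\mathcal U'$. Multiply $\delta$ by a cutoff equal to one on $\mathcal U'$. This extends $\Phi=\mathrm{id}-\delta$ and $V$ to $\mathbb R^d$ with bounded first and second derivatives.

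Constants below may depend on $\mathcal U'$ and the fixed data, but not on $\eta,\rho,\sigma$. Let $\mathcal U$ be the closed $\varepsilon$-neighborhood of the curve, with $\varepsilon$ small enough that the $2\varepsilon$-neighborhood lies in $\mathcal U'$. Assume $\rho\le\varepsilon$.

Fix $\theta\in\mathcal U$, a batch $B$, and a unit tangent vector $\tau$ at $\Phi(\theta)$. Abbreviate
$$J=J_B(\theta),\qquad A=JJ^\top,\qquad S=(\partial_\tau J)J^\top,\qquad e=r_B(\theta)+\sigma\xi,\qquad \omega=\rho+\|e\|.$$
Define $c$ and $\tilde c$ as in Section 4.1 with $e$ in place of $\xi$. Put
$$a=e/\rho+Ac,\qquad \tilde a=e/\rho+A\tilde c,\qquad \hat a=a/\|A^{1/2}a\|.$$

**Lemma A.1.** *For $e\neq0$ we have $\|h\|=O(\omega)$, and*
$$h=J^\top\varphi+O(\omega^2),\qquad \varphi=e+\beta\rho A\tilde c+\alpha\rho A\hat a,\tag{6}$$
$$\tau^\top h=\rho^2Q+O(\omega^3+\omega\|\delta\|),\qquad Q=\alpha\,\hat a^\top(ASc+Sa)+\beta\,\tilde a^\top S\tilde c.\tag{7}$$

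*Proof.* The vectors $c,\tilde c,\hat a$ are bounded, so $\|\varphi\|=O(\omega)$ and $|Q|=O(\omega/\rho)$. The bound on $\|h\|$ is immediate from (1). These bounds imply (6) and (7) when $\omega$ exceeds a fixed constant, so we may assume that $\omega$ is small.

We have $g=J^\top e$ and $H=J^\top J+O(\|e\|)$. The moments seen by the rule are therefore $e^\top A^{j+1}e/e^\top Ae+O(\|e\|)$. By regularity and compactness, the eigenvalues of $P(A)$ are bounded above and bounded away from zero. Hence $v=J^\top c+O(\omega)$.

Let primes denote values at $\theta+\rho v$. The noisy residual there is
$$e'=e+\rho Jv+O(\rho^2)=\rho a+O(\rho\omega).$$
Since $e^\top Ac\ge0$ and $\|A^{1/2}c\|=1$, the norm $\|\rho a\|$ is comparable to $\omega$. Thus $[\nabla\ell']=[J'^\top e']=J^\top\hat a+O(\rho)$. Also,
$$\nabla^2\ell'=J'^\top J'+\sum_{i\in B}e_i'\nabla^2f_i'.$$
So the second term of (1) is $\alpha\rho J^\top A\hat a+O(\rho\omega)$.

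Next, $J\tau=O(\|\delta\|)$. By symmetry of second derivatives,
$$J'\tau=J\tau+\rho(\partial_\tau J)v+O(\rho^2)=\rho Sc+O(\|\delta\|+\rho\omega).$$
It follows that
$$\tau^\top\nabla^2\ell'\,[\nabla\ell']=\rho\,\hat a^\top ASc+\rho\,a^\top S\hat a+O(\|\delta\|+\rho\omega),$$
and $a^\top S\hat a=\hat a^\top Sa$.

For the first term of (1), note that $[g]=J^\top\tilde c$. The same expansions show that this term is $J^\top(e+\beta\rho A\tilde c)+O(\rho\omega)$. Its inner product with $\tau$ is $\beta\rho^2\tilde a^\top S\tilde c+O(\omega\|\delta\|+\rho^2\omega)$. Adding the two terms proves (6) and (7). ∎

## B. Proofs

### B.1. Proof of Theorem 4.1

Let $k^*$ be the first exit time from $\mathcal U$. Put $N=\lfloor T/(\eta\rho^2)\rfloor$ and $\Delta^2=\rho^4+\eta\rho^2$. By (2), $\Delta=o(\sigma)$ and $\sigma=O(\rho)$. Given $\theta\in\mathcal U$, we have $\mathbb E\,\omega^j=O((\rho+\|\delta\|)^j)$ for $j\le3$.

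**Normal motion.** Work in an eigenbasis of $A$, and let $r_i$ denote the coordinates of $r_B$ in it. Because $P>0$, the $i$-th coordinate of $\varphi-e$ is $e_i$ times a nonnegative function of $(|e_1|,\dots,|e_b|)$. The $e_i$ are independent Gaussians with means $r_i$. Given their absolute values, $r_ie_i$ has nonnegative mean. Therefore
$$\mathbb E_\xi\,r_B^\top\varphi\ge\|r_B\|^2.$$

We have $J_B\delta=r_B+O(\|\delta\|^2)$. Since $\delta$ is normal to $\Gamma$, for small $\varepsilon$ there is $c_*>0$ with $\mathbb E_B\|r_B\|^2=(b/n)\|r\|^2\ge c_*\|\delta\|^2$. Equation (6) now gives
$$\mathbb E\,\delta^\top h\ge c_*\|\delta\|^2-C\|\delta\|(\rho+\|\delta\|)^2\ge\tfrac34c_*\|\delta\|^2-C'\rho^4,$$
after decreasing $\varepsilon$. For small $\eta$, Taylor's theorem yields
$$\mathbb E[V_{k+1}\mid\theta_0,\dots,\theta_k]\le(1-c_*\eta)V_k+C\eta\Delta^2\qquad\text{on }\{k<k^*\}.$$
Since $V_0=0$, induction gives
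$$\mathbb E[V_k\mathbf 1_{k<k^*}]=O(\Delta^2)\quad\text{uniformly in }k.\tag{8}$$

Moreover, $V_{k\wedge k^*}+C\eta\Delta^2(N-k)$ is a nonnegative supermartingale for $k\le N$. Its initial value is at most $CT(\rho^2+\eta)$. By the maximal inequality,
$$\max_{k\le N\wedge k^*}V_k\to0\quad\text{in probability}.\tag{9}$$

**Tangential motion.** Let $\pi_1$ and $\pi_0$ be the densities of $N(r_B,\sigma^2I)$ and $N(0,\sigma^2I)$. Then
$$\int(\sqrt{\pi_1}-\sqrt{\pi_0})^2=2-2\exp\Big(-\frac{\|r_B\|^2}{8\sigma^2}\Big)\le\frac{\|r_B\|^2}{4\sigma^2}.$$
View $Q$ as a function of $e$. Since $|Q|=O(1+\|e\|/\rho)$, the Cauchy–Schwarz inequality gives
$$\Big|\int Q\,(\pi_1-\pi_0)\Big|\le C\Big(1+\frac{\|\delta\|}{\rho}\Big)\frac{\|\delta\|}{\sigma}.$$

Under $\pi_0$, sign symmetry makes the means of $c\hat a^\top$, $a\hat a^\top$ and $\tilde c\tilde a^\top$ diagonal. Comparing (7) with (3), we get
$$\int Q\,\pi_0=2\operatorname{tr}(WS)=\operatorname{tr}(W\,\partial_\tau K_B),$$
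where $W=W(A)$ is evaluated at noise ratio $\sigma/\rho$.

The matrix $W$ is locally Lipschitz in $(A,s)$. Indeed, $c$ and $\tilde c$ are locally Lipschitz in $A$ uniformly in $\xi$, and $\|A^{1/2}a\|\ge\|A^{3/2}c\|\ge\lambda_{\min}(A)$. Thus (4) has the form $\dot\theta=F(\theta)$, with $F$ Lipschitz on $\Gamma\cap\mathcal U'$.

Put $\Phi_k=\Phi(\theta_k)$. For $k<k^*$,
$$\Phi_{k+1}-\Phi_k=-\eta\,\Pi_{\Phi_k}h+O(\eta\omega\|\delta_k\|+\eta^2\omega^2).$$
By (7) and the estimates above, its conditional mean is $\eta\rho^2(F(\Phi_k)+\mathrm{err}_k)$, where
$$\|\mathrm{err}_k\|\le C\Big(\rho+\eta+\Big|\frac\sigma\rho-s\Big|+\frac{\|\delta_k\|}\sigma+\frac{\|\delta_k\|^2}{\sigma^2}\Big).$$
By (8), $\eta\rho^2\sum_{k<N\wedge k^*}\|\mathrm{err}_k\|\to0$ in mean. The stopped martingale part has total variance $O(N\eta^2\rho^2)=O(\eta)$. Doob's inequality and the discrete Grönwall inequality give
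$$\max_{k\le N\wedge k^*}\|\Phi_k-\theta(k\eta\rho^2)\|\to0\quad\text{in probability}.$$
By (9), the same holds for $\theta_k=\Phi_k+\delta_k$. This forces $\mathbb P(k^*\le N)\to0$ and proves the first claim.

Finally, fix $t$ and let $k=\lfloor t/(\eta\rho^2)\rfloor$. By (8), $\delta_k/\rho\to0$ in probability. For $\|x\|\le\rho$,
$$\nabla\hat L(\theta_k+x)=\nabla^2\hat L(\Phi_k)(\delta_k+x)+O((\rho+\|\delta_k\|)^2).$$
Maximizing the norm over $x$ proves the second claim. ∎

### B.2. Proof of Proposition 4.2

For the power rule and $s=0$, equation (3) reads
$$w_i=\alpha\,\lambda_i^{2m+2}\,\mathbb E\frac{\xi_i^2}{\sqrt{M_{2m+1}M_{2m+3}}}+\frac\beta2\,\lambda_i\,\mathbb E\frac{\xi_i^2}{M_1}.\tag{10}$$
Let $Y_1=M_{p-2}/\operatorname{tr}A^{p-2}$ and $Y_2=M_p/\operatorname{tr}A^p$. We must bound $\mathbb E[\xi_i^2(Y_1Y_2)^{-1/2}]$. Each $Y\in\{Y_1,Y_2\}$ has the form $\sum_jx_j\xi_j^2$, with $\sum_jx_j=1$ and $0\le x_j\le1/\nu$.

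Under the probability measure with density $\xi_i^2$, the mean of $Y$ is $1+2x_i\le1+2/\nu$. The function $(y_1y_2)^{-1/2}$ is convex, so Jensen's inequality gives the lower bound.

For the upper bound, concavity of the logarithm gives
$$\mathbb E\exp(-tY)=\prod_j(1+2tx_j)^{-1/2}\le(1+2t/\nu)^{-\nu/2}.$$
Integrating over $t>0$ gives $\mathbb EY^{-1}\le\nu/(\nu-2)$. The function $(Y_1Y_2)^{-1/2}$ decreases in $\xi_i^2$. Chebyshev's association inequality and the Cauchy–Schwarz inequality therefore give
$$\mathbb E[\xi_i^2(Y_1Y_2)^{-1/2}]\le\mathbb E(Y_1Y_2)^{-1/2}\le\frac\nu{\nu-2}.\qquad∎$$

### B.3. Proof of Theorem 4.3

**Bounds on the weights.** By (10) and the inequality $M_{2m+2}^2\le M_{2m+1}M_{2m+3}$,
$$W(A)\succeq0,\qquad \operatorname{tr}W(A)\le\overline w:=\alpha+\beta/2.\tag{11}$$
Equation (10) also gives
$$\operatorname{tr}(W(A)A)=\alpha\,\mathbb E\sqrt{M_{2m+3}/M_{2m+1}}+\tfrac\beta2\,\mathbb E[M_2/M_1].$$

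If $\alpha>0$, put $\underline w=\alpha$ and keep only the first term. If $\alpha=0$, put $\underline w=1/2$. Hölder's inequality $M_j\le M_p^{j/p}M_0^{1-j/p}$ shows in both cases that
$$\operatorname{tr}(W(A)A)\ge\underline w\,\mathbb E(M_p/M_0)^{1/p}\ge\underline w\,\lambda_{\max}(A)\,\mathbb E\big(|\xi_1|/\|\xi\|\big)^{2/p}.$$
The norm and direction of $\xi$ are independent, so the last expectation equals $\mathbb E|\xi_1|^{2/p}/\mathbb E\|\xi\|^{2/p}$. The denominator is at most $b^{1/p}$. By Hölder's inequality and $\mathbb E\xi_1^2=1$, the numerator is at least $(\mathbb E|\xi_1|)^{2-2/p}\ge2/\pi$. Hence
$$\operatorname{tr}(W(A)A)\ge\frac{\underline w}{2b^{1/p}}\lambda_{\max}(A).\tag{12}$$

**The potential.** Let $z=\theta\odot\theta$, and let $x_j$ be the columns of $X$. Then $K(z)=4\sum_jz_jx_jx_j^\top$. Let $\bar W$ be the mean of the matrices $W(K_B)$, each padded with zeros to size $n\times n$. The normal space of $\Gamma$ is the range of $J^\top$, so (4) gives
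$$\dot z_j/z_j=-16\,x_j^\top\bar Wx_j+x_j^\top\zeta$$
for some $\zeta(t)\in\mathbb R^n$.

For $z^*\ge0$ with $Xz^*=y$, define
$$\mathrm{KL}(z^*,z)=\sum_j\big(z_j^*\log(z_j^*/z_j)-z_j^*+z_j\big)\ge0.$$
Its time derivative is $\sum_j(z_j-z_j^*)\dot z_j/z_j$. The term with $\zeta$ vanishes because $X(z-z^*)=0$. By (11) and (12),
$$\frac14\frac d{dt}\mathrm{KL}(z^*,z)=\operatorname{tr}\big(\bar W(K(z^*)-K(z))\big)\le\overline w\,\Lambda_b(z^*)-\frac{\underline w}{2b^{1/p}}\Lambda_b(z).\tag{13}$$

Taking $z^*=z(0)$ shows that on bounded time intervals $z$ stays in a compact subset of the open orthant. The flow therefore exists for all time. Now integrate (13), divide by $T$, let $T\to\infty$, and take the infimum over $z^*$. This proves the first inequality with $C_0=2\overline w/\underline w$.

If $x$ is a unit top eigenvector of $K$, then $K_B\succeq\Lambda\,x_Bx_B^\top$ and $\mathbb E\|x_B\|^2=b/n$. Thus $(b/n)\Lambda\le\Lambda_b\le\Lambda$, which gives the second inequality. ∎

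### B.4. Proof of Theorem 4.4

**The network (5).** Up to signs, the zero-loss points are
$$\theta_i^2=(1-u)/D_{ii}\quad(i\le n),\qquad \theta_{n+1}^2=bu/\kappa,\qquad u\in[0,1].$$
The interior points have $0<u<1$. With $q=\mathbf 1/\sqrt b\in\mathbb R^b$,
$$K=4\Big((1-u)D+\frac{u\kappa}b\mathbf 1\mathbf 1^\top\Big),\qquad K_B=4\big((1-u)D_B+u\kappa qq^\top\big),$$
where $D_B$ is the principal submatrix of $D$. The flow (4) becomes
$$\Big\|\frac{d\theta}{du}\Big\|^2\dot u=4\,\mathbb E_B\operatorname{tr}\big(W(K_B)(D_B-\kappa qq^\top)\big).\tag{14}$$
The factor on the left is positive and continuous on $(0,1)$. Evaluating at $u=0$ and at $u\ge1/2$ gives
$$\Lambda^*,\Lambda_b^*\le4\|D\|,\qquad\text{while}\quad \Lambda_b\ge2\kappa,\quad \Lambda\ge2\kappa n/b\quad\text{for }u\ge\tfrac12.\tag{15}$$

For $D=I$, the right side of (14) is continuous in $u$. It therefore suffices to show that it is positive on $(0,1/2]$.

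**Comparison of the weights.** The matrix $K_B$ has the eigenvalue $\lambda_1=4(1-u+\kappa u)$ on $q$, and the eigenvalue $\lambda_2=4(1-u)$ with multiplicity $b-1$. All weights are positive, and the trace in (14) is
$$(b-1)w_2-(\kappa-1)w_1.\tag{16}$$
This is positive if $\kappa\le1$, including the case $b=1$, where $\kappa=1/2$.

Suppose $\kappa>1$. We claim that $w_1\le(\lambda_1/\lambda_2)^{p-1}w_2$. For $P(\lambda)=\lambda$, equation (3) gives
$$w_i=\alpha\,\mathbb E\Big[\frac{\xi_i^2}{\Psi}\Big(\frac{\lambda_i^4}{M_3}+\frac{3s\lambda_i^2}{2\sqrt{M_3}}+\frac{s^2}2\Big)\Big]+\frac\beta2\,\mathbb E\Big[\xi_i^2\Big(\frac{\lambda_i}{M_1}+\frac s{\sqrt{M_1}}\Big)\Big],$$
where $\Psi^2=M_5/M_3+2s\sqrt{M_3}+s^2M_1$.

Here $M_k=\lambda_2^k\|\xi\|^2+(\lambda_1^k-\lambda_2^k)\xi_1^2$. Given $\|\xi\|$, each of $M_1$, $M_3$ and $M_5/M_3$ is a nondecreasing function of $\xi_1^2$. So $w_i$ is a sum of terms $\lambda_i^j\,\mathbb E[\xi_i^2\psi]$ with $0\le j\le p-1$. In each term, $\psi\ge0$ does not depend on $i$ and is nonincreasing in $\xi_1^2$ given $\|\xi\|$.

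Chebyshev's association inequality, conditionally on $\|\xi\|$, gives
$$\mathbb E[\xi_1^2\psi]\le\tfrac1b\mathbb E[\|\xi\|^2\psi]=\tfrac1b\mathbb E[\xi_1^2\psi]+\tfrac{b-1}b\mathbb E[\xi_2^2\psi].$$
Hence $\mathbb E[\xi_1^2\psi]\le\mathbb E[\xi_2^2\psi]$, which proves the claim.

For $u\le1/2$ we have $\lambda_1/\lambda_2\le1+\kappa$, and
$$(\kappa-1)(1+\kappa)^{p-1}<2^{p-1}\kappa^p=b/2\le b-1.$$
So (16) is positive. The theorem follows from (15). ∎

### B.5. Proof of Theorem 4.5

We may take $\alpha=1$, since $\alpha$ only rescales time. We have $I\preceq D\preceq2I$. By (14) and (15), it suffices to bound the expected trace in (14) below by a positive constant, uniformly for $0<u\le1/2$. Expectations below are over both $B$ and $\xi$ unless indicated.

**Reduction to an overlap.** Put $A=K_B/4$, so that $\frac12I\preceq A\preceq2I+\kappa qq^\top$. After rescaling its variable, the rule produces $x=P(A)\xi$ for a polynomial $P$ of degree at most $m$, which may depend on $A$ and $\xi$. Let $\hat x=[Ax]$ and $Z=\langle q,\hat x\rangle^2$. With $s=0$, equation (3) becomes
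$$W(K_B)=\mathbb E_\xi[w\,\hat x\hat x^\top],\qquad w=\big(\hat x^\top A^{-1}\hat x\cdot\hat x^\top A\hat x\big)^{-1/2}.$$
The bounds on $A$ and the Cauchy–Schwarz inequality give $(4+2\kappa Z)^{-1/2}\le w\le1$. The expected trace in (14) is at least $\mathbb E[w(1-\kappa Z)]$.

If $\kappa<1$, this is at least $(1-\kappa)/\sqrt6$, and we are done. Suppose $\kappa\ge1$, so that $n\ge b\ge66^p$. By Jensen's inequality,
$$\mathbb E[w(1-\kappa Z)]\ge(4+2\kappa\mathbb EZ)^{-1/2}-\kappa\mathbb EZ.$$
This exceeds $1/10$ if $\kappa\mathbb EZ\le1/3$, which we now prove.

**Balanced batches.** For $0\le l\le m$, let $n_l$ count the indices $i\in B$ with $D_{ii}=1+l/m$. This variable is hypergeometric. Its mean is at least $b/(2(m+1))$, and its variance is at most its mean. By Chebyshev's inequality and a union bound, outside an event of probability $8(m+1)^2/b$ we have
$$n_l\ge\frac b{4(m+1)}\ge6\quad\text{for all }l.$$

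Fix such a batch. Let $\mathcal V_l$ be the space of vectors that are supported on the $l$-th group and have zero sum. It has dimension $n_l-1$ and is orthogonal to $q$. The matrix $A$ acts on it as the scalar $t_l=(1-u)(1+l/m)\ge1/2$. If $\chi_l$ is the norm of the projection of $\xi$ onto $\mathcal V_l$, then
$$\|Ax\|^2\ge\frac14\sum_lP(t_l)^2\chi_l^2.$$

**Eliminating the polynomial.** Let $\mathcal L_0,\dots,\mathcal L_m$ be the Lagrange polynomials for the nodes $t_l$, and put $q_l=A\mathcal L_l(A)q$. Then $\langle q,Ax\rangle=\sum_lP(t_l)\langle q_l,\xi\rangle$. By the Cauchy–Schwarz inequality,
$$Z\le4\sum_l\frac{\langle q_l,\xi\rangle^2}{\chi_l^2}.$$
The right side no longer involves $P$.

Since $q_l\perp\mathcal V_l$, the numerator and denominator of each term are independent. Moreover,
$$\mathbb E_\xi\,\chi_l^{-2}=\frac1{n_l-3}\le\frac{8(m+1)}b.$$
The nodes and the spectrum of $A$ lie in $[0,3\kappa]$. Using $m!\ge(m/\mathrm e)^m$, we have
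$$\prod_{j\ne l}|t_l-t_j|\ge\frac{l!\,(m-l)!}{(2m)^m}\ge\frac{m!}{(4m)^m}\ge(4\mathrm e)^{-m}.$$
Since $12\mathrm e<33$, it follows that $\|q_l\|\le3\kappa(33\kappa)^m$.

On the remaining batches we use $Z\le1$. With $m+1\le2^m$ and $\kappa^p=b/66^p$, we obtain
$$\kappa\mathbb EZ\le\frac{288(m+1)^2\,33^{2m}\kappa^{2m+3}+8(m+1)^2\kappa}{b}\le\frac{296\cdot66^{2m}\kappa^p}{b}=\frac{296}{66^3}<\frac13.$$

Thus $u$ reaches $[1/2,1)$ in finite time and cannot fall below $1/2$ afterwards. By (15), the two ratios are then at least $\kappa/4$ and $\kappa n/(4b)$, as claimed. ∎
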